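# Quantiles Versus Means: A Hodges–Lehmann Theorem for Conditional Kernel Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional kernel quantile discrepancies (CKQD) were proposed as a more sensitive alternative to conditional kernel mean embeddings, on the evidence of simulations. We determine what is gained and what can be lost by replacing means with quantiles. We compute the exact local power of cell-based versions of both tests and prove that: (1) with a semicircular weight on quantile levels, the relative efficiency of the quantile test has an explicit positive lower bound that depends only on the average value of the normalized kernel, holds for every outcome space, distribution and local alternative, and is sharp to within 7%; (2) with uniform weights and a nonnegative kernel, such a bound exists if and only if the average kernel value stays below $1/3$, while the sliced Wasserstein test has no dimension-free bound; and (3) no bound holds in the opposite direction. For the Gaussian kernel and compactly supported laws sharing their moments of order less than $j$, the mean test needs at least $j!/C^j$ times as many observations.

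## 1 Introduction

### 1.1 The Challenge of Choosing Between Means and Quantiles

The standard kernel test of $P(Y|X)=Q(Y|X)$ compares conditional mean embeddings (Park & Muandet, 2020). Building on Naslidnyk et al. (2025), Anonymous (n.d.) proposed comparing the conditional quantiles of random kernel projections instead, and reported large gains in power on three synthetic problems.

A practitioner does not know the alternative in advance, so the decisive question is how much the switch can cost. Hodges & Lehmann (1956) answered the corresponding question for rank tests. Against shifts, the Wilcoxon test always has at least $108/125$ of the efficiency of the $t$-test, and it can be arbitrarily more efficient. We prove a theorem of this kind for kernel quantiles.

### 1.2 Limitations of Existing Guarantees

Naslidnyk et al. (2025) show that quantile embeddings separate every pair of laws that mean embeddings separate. Sharp inequalities between sliced and ordinary Wasserstein distances are also known (Niles-Weed & Shkrob, 2026; Zighem, 2026). These population statements do not compare power, since a statistic with more signal may also have more noise. The minimax analysis of Tran & Schreuder (2025) measures separation in the sliced distance itself, and so does not compare two tests at a given alternative.

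The closest power comparisons need structural assumptions. Ramdas et al. (2015) and Yan & Zhang (2023) compare kernel and energy statistics in specific high-dimensional models. Deb et al. (2021) obtain Hodges–Lehmann bounds for transport-based rank tests, relative to Hotelling's test, within particular families of laws. We know of no efficiency bound for a kernel quantile test, conditional or unconditional.

### 1.3 A Different Route: From Quantiles Back to Means

A conditional statistic adds up many local comparisons. It is therefore asymptotically normal, and its local power is governed by its quadratic component. This principle is classical for goodness-of-fit tests with many cells (Holst, 1972; Ingster & Suslina, 2003). We combine it with the Brownian bridge limit of the one-dimensional Wasserstein distance (del Barrio et al., 1999) to identify the kernel that the quantile test implicitly uses.

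For one choice of weights, that kernel is an energy kernel, by the identities of Baringhaus & Franz (2004) and Sejdinovic et al. (2013). The main work is to bound the noise of the implicit kernel independently of the dimension and the distribution.

### 1.4 Our Contributions

1. The exact local power of conditional quantile and mean tests, with no smoothness assumptions (Theorem 1).
2. A universal lower bound on their relative efficiency, with a nearly sharp constant (Theorem 2).
3. An exact threshold for such a bound under uniform weights, and its failure for sliced Wasserstein tests (Theorem 3).
4. A superexponential gain against higher-order alternatives (Theorem 4).

**Table 1: Efficiency relative to the mean test on the same directions.** Here $\beta^2$ bounds the average kernel value, and $\eta$ is defined in Theorem 2.

| Quantile test | Worst case | Moments of order $<j$ matched (Gaussian kernel) |
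|---|---|---|
| CKQD, semicircular weight | Between $0.935\,\eta(\beta)$ and $\eta(\beta)$ | At least $j!/C^j$ |
| CKQD, uniform weight, $k\ge0$ | Positive exactly when $\beta^2<1/3$ | At least $j!/C^j$ |
| Conditional sliced Wasserstein | $O(d^{-1/2})$ | Not applicable |

## 2 Preliminaries: From Discrepancies to Tests

### 2.1 Global Notation

The spaces $\mathcal X,\mathcal Y$ are standard Borel. The kernel $k$ on $\mathcal Y$ is measurable and positive definite, has a separable RKHS and feature map $\phi$, and satisfies $k(y,y)\le1$.

For a law $R$ on $\mathcal Y$, put $\mu=\int\phi\,dR$. Let $C_k$ be the integral operator on $L^2(R)$ with the doubly centered kernel
$$\bar k(y,y')=\langle\phi(y)-\mu,\phi(y')-\mu\rangle .$$
The norm $\|\cdot\|$ of an operator is always its Hilbert–Schmidt norm. Recall that $0\preceq A\preceq B$ implies $\|A\|\le\|B\|\le\operatorname{tr}B$. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. Constants $c,C$ may change from line to line.

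### 2.2 Mean and Quantile Discrepancies

Let $h$ be a jointly measurable centered Gaussian process with covariance $k$. Comparing the means of $h$ gives
$$\mathrm{MMD}_k^2(P,Q)=\mathbb E_h\Big(\int h\,dP-\int h\,dQ\Big)^2 .$$
Comparing its quantile functions $q_{P,h}$ and $q_{Q,h}$ gives the competing discrepancy.

**Definition 1.** *For a continuous $w:[0,1]\to[0,1]$ that is positive on $(0,1)$, let*
$$D_w(P,Q)=\mathbb E_h\int_0^1|q_{P,h}(\alpha)-q_{Q,h}(\alpha)|\,w(\alpha)\,d\alpha .$$
*The subscript $1$ denotes the uniform weight $w=1$. The subscript $\circ$ denotes the semicircular weight $w(\alpha)=\sqrt{\alpha(1-\alpha)}$.*

General weights were introduced by Naslidnyk et al. (2025). If $h$ takes values in an RKHS, then $\int D_1(P_x,Q_x)\,dP_X$ is a constant multiple of the $\mathrm{CKQD}_1$ of Anonymous (n.d.). Its direction measure is the law of $h/\|h\|$, reweighted by $\|h\|$.

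### 2.3 The Two Conditional Tests

**Assumption 1.** *We observe $n$ independent copies of $(X,Y,\varepsilon)$. The label $\varepsilon$ is a fair sign independent of $X\sim P_X$. Given $X=x$ and the label, $Y$ has law $P_x$ if $\varepsilon=1$ and $Q_x$ otherwise. The space $\mathcal X$ is partitioned into $M$ cells of equal probability. Along the sequence of experiments, the partitions are nested and generate the Borel sets, $M\to\infty$, and $n/M\to\infty$.*

Suppose a cell $c$ contains $N=N_++N_-$ observations, and let $\hat P_c,\hat Q_c$ be the empirical outcome laws for the two labels. With $\omega=\sqrt{N_+N_-/N}$, define
$$T_c=\omega\,D_w(\hat P_c,\hat Q_c)\qquad\text{or}\qquad T_c=\omega^2\,\mathrm{MMD}_k^2(\hat P_c,\hat Q_c),$$
and set $T_c=0$ if $N_+N_-=0$. These give the *quantile test* and the *mean test*. Each compares $\sum_cT_c$ with its conditional distribution under fresh independent labels. Both therefore have level at most the nominal $\alpha_0$ at every sample size.

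## 3 Relative Efficiency: Theory and Properties

### 3.1 Formal Definitions

**Assumption 2.** *Fix a Markov kernel $R_x$ and a measurable function $s(x,y)=s_x(y)$ with $|s|\le1$ and $\int s_x\,dR_x=0$. The alternatives are*
$$P_x=(1+\delta\zeta(x)s_x)R_x,\qquad Q_x=(1-\delta\zeta(x)s_x)R_x,\qquad n\delta^2/\sqrt M\to\tau\in(0,\infty).$$
*The sign $\zeta$ is constant on cells and may change along the sequence. The operator $C_k$ of $R_x$ is nonzero on a set of positive $P_X$-measure.*

Given a law $R$, write
$$F=R(h\le t),\qquad \sigma=\sqrt{F(1-F)},\qquad \chi=\mathbf 1\{h\le t\}-F\in L^2(R).$$

**Definition 2 (Implicit operator).** *With the integrand taken to be zero where $\sigma=0$, let*
$$A_w=\mathbb E_h\int_{\mathbb R}\frac{w(F)}{\sigma}\,\chi\otimes\chi\,dt .$$

Since $\|\chi\|_2=\sigma$ and $\mathbb E_h\sigma^2\le\bar\Phi(|t|)$,
$$\operatorname{tr}A_w\le C_0:=\int_{\mathbb R}\bar\Phi(|t|)^{1/2}dt<\infty. \tag{1}$$

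**Definition 3 (Efficacy).** *For positive operators $B_x$ on $L^2(R_x)$, let*
$$\mathcal E(B)=\frac{\int\langle s_x,B_xs_x\rangle\,dP_X}{\big(2\int\|B_x\|^2\,dP_X\big)^{1/2}} .$$

### 3.2 Exact Local Power

**Theorem 1.** *Under Assumptions 1 and 2, the power of each test converges to $\Phi(\tau e-\Phi^{-1}(1-\alpha_0))$, where*
$$e_{\rm mean}=\mathcal E(C_k),\qquad e_w=\vartheta\,\mathcal E(A_w).$$
*The factor $\vartheta$ does not depend on $s$, and $0.935<(\pi-2)^{-1/2}\le\vartheta\le1$. If $k(y,y)=1$ for all $y$, then*
$$A_\circ=\pi^{-1/2}C_{k_*},\qquad k_*=1-\sqrt{1-k}.$$

*Proof outline* (full proof in Appendix A). We expand the likelihood ratio within each cell. The odd terms drop out because $T_c$ is even in the labels. The quadratic term gives $A_w$, and the higher Hermite components of the absolute value add the variance measured by $\vartheta$. □

For a given partition and alternative, $\tau$ is proportional to $n$. Thus $e_w/e_{\rm mean}$ is the *Pitman relative efficiency*: the limiting ratio of the sample size of the mean test to that of the quantile test, at equal power.

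**Remark 1 (Where the Sensitivity Comes From).** Theorem 1 also applies to the mean test with kernel $k_*$. That test is at least as efficient as the semicircular quantile test against every local alternative, and at most 7% more so. The local advantage of quantiles comes entirely from an implicit change of kernel.

### 3.3 Main Theoretical Guarantee: A Universal Efficiency Bound

**Assumption 3.** *We have $k(y,y)=1$ for all $y$. For some $\beta\in(0,1)$ and almost every $x$,*
$$\iint k\,dR_x\,dR_x\le\beta^2 .$$

For a Gaussian, Laplace or Matérn kernel, this only asks that the bandwidth not be much larger than the conditional spread of the outcomes.

**Theorem 2.** *Under Assumptions 1–3,*
$$e_\circ\ \ge\ \frac{\eta(\beta)}{\sqrt{\pi-2}}\;e_{\rm mean},\qquad\text{where}\quad \eta(\beta)=\frac{(1-\beta)^{3/2}}{2\,\big(2-\sqrt{1+\beta}\big)} .$$
*Conversely, for every $\beta$ the infimum of $e_\circ/e_{\rm mean}$ is at most $\eta(\beta)$, even among Gaussian kernels on Euclidean spaces.*

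*Proof outline* (full proof in Appendix B). The kernel $k_*$ is a convex combination of the powers $k^j$, with weight $1/2$ on $k$ itself. It therefore retains at least half of the signal. Its noise is controlled by the dimension-free inequality
$$\|C_{k^j}\|\le(1+\beta+\dots+\beta^{j-1})^2\,\|C_k\| .$$
One family of laws makes both steps asymptotically exact. □

**Remark 2 (Size of the Constant).** As $\beta\to0$, the guarantee is that the quantile test needs at most $2.14$ times as many observations as the mean test. The factor is $3.23$ at $\beta^2=0.1$. It is $6.35$ at $\beta^2=e^{-1}$, roughly the average kernel value produced by the median heuristic. Unlike the classical Wilcoxon bound, these bounds are not restricted to shift alternatives.

## 4 Extreme Quantiles and the Sliced Wasserstein Connection

The guarantee depends on both the weight and the normalization of the kernel. For the linear kernel, $D_1$ is a constant multiple of the sliced Wasserstein distance.

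**Theorem 3.** *(a) Over all problems satisfying Assumptions 1–3 with $k\ge0$ pointwise, the infimum of $e_1/e_{\rm mean}$ is positive if $\beta^2<1/3$. It is zero if $\beta^2\ge1/3$, even among Gaussian kernels.*

*(b) For the linear kernel on the unit ball of $\mathbb R^d$, and for either weight, some problem has $e_w/e_{\rm mean}\le C/\sqrt d$, where $C$ is absolute.*

*Proof outline* (full proof in Appendix C). Uniform weighting amplifies tails by the factor $1/\sigma$. After centering, the bulk of the projected data can have variance $1-\beta^2$ while an outlier has variance $1+\beta^2$. The amplified contribution of the outlier is integrable exactly when $1+\beta^2<2(1-\beta^2)$. For the linear kernel, variation in $|Y|$ creates noise that is shared by all directions. □

## 5 Sensitivity to Higher-Order Differences

We now prove the advantage that motivated CKQD. It holds for every alternative with matched moments.

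**Theorem 4.** *Let $k(y,y')=e^{-\gamma|y-y'|^2}$ on a closed ball $\mathcal Y\subset\mathbb R^d$, and let Assumptions 1–3 hold. Suppose that, for almost every $x$, the laws $P_x$ and $Q_x$ have the same moments of order less than $j$, where $j\ge1$. Then, for both weights,*
$$e_w\ \ge\ \frac{j!}{C^j}\;e_{\rm mean},$$
*where $C$ depends only on $\mathcal Y,\gamma$ and $\beta$.*

*Proof outline* (full proof in Appendix D). The spectral density of $k_*$ has polynomial tails, so its signal dominates a negative Sobolev norm. The signal of $k$ involves only Taylor remainders of order $j$, which are factorially small in the dual norm. □

## 6 Discussion and Limitations

**Discussion.** With semicircular weights, the possible loss from using quantiles is bounded and the possible gain is not. The weight changes neither the sorting nor its cost. Since $e^{-1}>1/3$, the failure of uniform weights occurs at ordinary bandwidths.

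**Limitations.**

- **Local asymptotics.** The efficiency bounds are uniform over problems. We do not claim that convergence in Theorem 1 is uniform.
- **Form of the test.** We treat order $p=1$, disjoint cells and the exact average over Gaussian directions. Anonymous (n.d.) implements overlapping weights and finitely many data-dependent directions.
- **Choice of comparator.** The mean test uses the covariance kernel of those same directions.
- **Remaining gap.** The two bounds in Theorem 2 differ by the factor $\sqrt{\pi-2}$.

## 7 Conclusion and Future Work

Kernel quantile tests satisfy a Hodges–Lehmann theorem relative to kernel mean tests, with a constant that does not depend on the dimension. Finite-sample versions, and the number of sampled directions needed to retain the guarantee, remain to be determined.

## References

Anonymous. Conditional kernel quantile embeddings: A nonparametric framework for conditional two-sample testing. Manuscript under review, n.d.

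L. Baringhaus and C. Franz. On a new multivariate two-sample test. *Journal of Multivariate Analysis*, 88, 2004.

N. Deb, B. B. Bhattacharya, and B. Sen. Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986, 2021.

E. del Barrio, E. Giné, and C. Matrán. Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Annals of Probability*, 27, 1999.

J. L. Hodges and E. L. Lehmann. The efficiency of some nonparametric competitors of the t-test. *Annals of Mathematical Statistics*, 27, 1956.

L. Holst. Asymptotic normality and efficiency for certain goodness-of-fit tests. *Biometrika*, 59, 1972.

Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

M. Naslidnyk, S. L. Chau, F.-X. Briol, and K. Muandet. Kernel quantile embeddings and associated probability metrics. In *ICML*, 2025.

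J. Niles-Weed and J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374, 2026.

J. Park and K. Muandet. A measure-theoretic approach to kernel conditional mean embeddings. In *NeurIPS*, 2020.

A. Ramdas, S. J. Reddi, B. Póczos, A. Singh, and L. Wasserman. Adaptivity and computation-statistics tradeoffs for kernel and distance based high dimensional two sample testing. arXiv:1508.00655, 2015.

D. Sejdinovic, B. Sriperumbudur, A. Gretton, and K. Fukumizu. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Annals of Statistics*, 41, 2013.

B. T. Tran and N. Schreuder. Minimax-optimal two-sample test with sliced Wasserstein. Preprint, 2025.

J. Yan and X. Zhang. Kernel two-sample tests in high dimensions: Interplay between moment discrepancy and dimension-and-sample orders. *Biometrika*, 110, 2023.

A. Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888, 2026.

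## A Proof of Theorem 1 (Exact Local Power)

We use Mehler's formula. If $Z,Z'$ are standard normal with correlation $\rho$, and $f,g$ have orthonormal Hermite coefficients $f_j,g_j$, then
$$\operatorname{Cov}(f(Z),g(Z'))=\sum_{j\ge1}f_jg_j\rho^j. \tag{2}$$

Reversing all labels in a cell leaves $T_c$ unchanged, so we may take $\zeta=1$. In Steps 1–4 we fix a cell and its count $N$. Let $R_c$ be the law of $(X,Y)$ in that cell, which does not depend on $\delta$. The expectation $\mathbb E_0$ and norms of random variables refer to $\delta=0$.

**Step 1: Moment bounds.** Put $\mathbb Df=\omega\int f\,d(\hat P_c-\hat Q_c)=\sum_ib_if(Y_i)$. The coefficients depend only on the labels, and satisfy $\sum b_i=0$ and $\sum b_i^2\le1$. For $q\ge2$, the Marcinkiewicz–Zygmund inequality gives
$$\|\mathbb Df\|_q\le C_q\|f-R_cf\|_{L^q(R_c)}.$$

Let $W'=w$, and let $\hat F_\pm$ be the empirical distribution functions of $h$ for the two labels. By Fubini's theorem, the quantile statistic is
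$$T_c=\mathbb E_h\int\xi_{h,t}\,dt,\qquad \xi_{h,t}=\omega\,|W(\hat F_+(t))-W(\hat F_-(t))|\le|\mathbb D\mathbf 1_{h\le t}|.$$
With $F_c=R_c(h\le t)$, we get $\|\xi_{h,t}\|_8\le C(F_c(1-F_c))^{1/8}$. Hence
$$\|\xi_{h,t}\|_8\le C,\qquad \mathbb E_h\|\xi_{h,t}\|_8\le C\,\bar\Phi(|t|)^{1/8}. \tag{3}$$
The mean statistic is $T_c=\mathbb E_h\xi_h$ with $\xi_h=(\mathbb Dh)^2$, and
$$\mathbb E_h\|\xi_h\|_8^8\le C\,\mathbb E_hR_c(h^{16})\le C. \tag{4}$$
In both cases, Minkowski's inequality gives $\|T_c\|_8\le C$, uniformly in the cell and in $N$.

**Step 2: Limits within a cell.** Let $c$ run through the cells containing $x$, and let $N\to\infty$. Let $\mathbb D'$ and $T_c'$ be computed with fresh labels $\varepsilon_i'$. Write $s_i=s(X_i,Y_i)$, and put
$$S=N^{-1/2}\sum_i\varepsilon_is_i,\qquad \bar T_c=T_c-\mathbb E_0[T_c\mid(X_i,Y_i)_i].$$

By martingale convergence and Fubini's theorem, for almost every $(x,h,t,h',t')$ the joint moments of $s,h,h',\mathbf 1_{h\le t},\mathbf 1_{h'\le t'}$ under $R_c$ converge to those under $R_x$. Moreover, $\max_i|\sqrt Nb_i-\varepsilon_i|\to0$ and $N^{-1}\sum\varepsilon_i\varepsilon_i'\to0$ in probability.

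Apply Lyapunov's theorem conditionally on the labels. On the functions just listed, $(\mathbb D,\mathbb D',S)$ converges in law to $(\mathbb G,\mathbb G',\mathbb Gs_x)$. Here $\mathbb G,\mathbb G'$ are independent centered Gaussian processes with covariance $\operatorname{Cov}_{R_x}$. The mean value theorem also gives $\xi_{h,t}=(w(F)+o_P(1))|\mathbb D\mathbf 1_{h\le t}|$.

For the two tests respectively, define
$$\Psi_x=\mathbb E_h\int w(F)\,|\mathbb G\chi|\,dt\qquad\text{and}\qquad\Psi_x=\mathbb E_h(\mathbb Gh)^2 .$$
Step 1 and $\|S\|_8\le C$ turn convergence in law into convergence of the moments needed below. Bounds (3) and (4) allow these limits to be integrated over directions and thresholds. Thus, for almost every $x$,
$$\mathbb E_0\bar T_c^2=\mathbb E_0T_c^2-\mathbb E_0T_cT_c'\ \longrightarrow\ v_x:=\operatorname{Var}\Psi_x, \tag{5}$$
$$a_{c,N}:=\tfrac12\mathbb E_0\Big[T_c\Big(S^2-\tfrac1N\sum_is_i^2\Big)\Big]\ \longrightarrow\ a_x:=\tfrac12\operatorname{Cov}\big(\Psi_x,(\mathbb Gs_x)^2\big). \tag{6}$$
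The left sides are uniformly bounded.

**Step 3: Evaluation of the limits.** For centered jointly normal $G,S_0$ with $\operatorname{Var}G=\sigma^2$ and covariance $\Delta$, regression of $S_0$ on $G$ gives
$$\operatorname{Cov}(G^2,S_0^2)=2\Delta^2,\qquad\operatorname{Cov}(|G|,S_0^2)=\sqrt{2/\pi}\,\Delta^2/\sigma .$$
For the mean test, this yields $a_x=\langle s_x,C_ks_x\rangle$ and $v_x=2\|C_k\|^2$. For the quantile test, it yields $a_x=(2\pi)^{-1/2}\langle s_x,A_ws_x\rangle$.

Let primes refer to an independent direction $h'$ and a threshold $t'$, and put $\rho=\langle\chi,\chi'\rangle/(\sigma\sigma')$. With $\Gamma(\rho)=\operatorname{Cov}(|Z|,|Z'|)$,
$$v_x=\mathbb E\iint w(F)w(F')\,\sigma\sigma'\,\Gamma(\rho)\,dt\,dt',\qquad\|A_w\|^2=\mathbb E\iint w(F)w(F')\,\sigma\sigma'\rho^2\,dt\,dt'.$$
By (2), $\Gamma$ is an even power series with nonnegative coefficients. The coefficient of $\rho^2$ is $1/\pi$, and $\Gamma(1)=1-2/\pi$. Therefore
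$$\|A_w\|^2\le\pi v_x\le(\pi-2)\|A_w\|^2. \tag{7}$$

**Step 4: Change of measure.** The likelihood ratio in the cell is
$$\Lambda=\prod_i(1+\delta\varepsilon_is_i)=\sum_j\delta^j\Lambda_j,$$
where $\Lambda_j$ is the $j$th elementary symmetric polynomial in the $\varepsilon_is_i$. These polynomials are orthogonal, with $\mathbb E_0\Lambda_j^2\le N^j/j!$ and $\Lambda_2=\frac N2(S^2-\frac1N\sum s_i^2)$.

Since $\bar T_c$ is centered and even in the labels, it is orthogonal to $\Lambda_0$ and to every odd term. If $N\delta^2\le1$, Cauchy–Schwarz gives, under the alternative,
$$\mathbb E\bar T_c=N\delta^2a_{c,N}+O((N\delta^2)^2),\qquad\mathbb E\bar T_c^2=\mathbb E_0\bar T_c^2+O(\sqrt N\delta),\qquad\mathbb E\bar T_c^4\le C. \tag{8}$$

**Step 5: Summation over cells.** Given the counts $N_c$, the cells are independent. Each count is binomial, $MN_c/n\to1$ in $L^4$, and
$$\Pr\big(\max_cN_c\delta^2>1\big)\le M\,\mathbb E(N_c\delta^2)^4=O(1/M).$$
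An average over cells is an integral against $P_X$. Put $a=\int a_x\,dP_X$ and $v=\int v_x\,dP_X$. We have $v>0$, because $C_k\ne0$ implies $A_w\ne0$.

By (5), (6), (8) and bounded convergence, the conditional mean and variance of $M^{-1/2}\sum_c\bar T_c$ tend in probability to $\tau a$ and $v$. Lyapunov's theorem gives the limit law $N(\tau a,v)$.

For the randomization distribution, condition on all the pairs $(X_i,Y_i)$. The relabelled summands are independent and centered. Their average variance tends in probability to $v$, by (5), Step 1 and Chebyshev's inequality. Their average fourth moment is $O_P(1)$. The randomization distribution therefore tends to $N(0,v)$ in probability.

This proves the power formula with $e=a/\sqrt v$. Step 3 gives the stated efficacies, and (7) gives the range of $\vartheta$.

**Step 6: The semicircular weight.** Here $w(F)=\sigma$. Since $\int(\mathbf 1_{u\le t}-\mathbf 1_{u'\le t})^2dt=|u-u'|$, the kernel of $A_\circ$ is the double centering of
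$$-\tfrac12\,\mathbb E|h(y)-h(y')|=-(2\pi)^{-1/2}\|\phi(y)-\phi(y')\|. \tag{9}$$
For a kernel with unit diagonal, this equals $-\pi^{-1/2}\sqrt{1-k(y,y')}$. □

## B Proof of Theorem 2 (Universal Efficiency Bound)

Write $g(u)=1-\sqrt{1-u}=\sum_{j\ge1}c_ju^j$ for $|u|\le1$. The coefficients are positive and sum to one, with $c_1=1/2$ and $c_j\asymp j^{-3/2}$. Fix $R=R_x$, so that $\|\mu\|\le\beta$.

**Step 1: The signal.** Every $k^j$ is positive definite, so
$$C_{k_*}=\sum_jc_jC_{k^j}\succeq\tfrac12C_k. \tag{10}$$

**Step 2: The noise.** For a bounded Hilbert-valued function $V$ on $\mathcal Y$, define
$$[V]=\|\mathbb E_R\,V\otimes V\|^{1/2}=\Big(\iint\langle V(y),V(y')\rangle^2\,dR\,dR\Big)^{1/4}.$$
This is the Schatten 4-norm of the operator $f\mapsto\int fV\,dR$ on $L^2(R)$, so it satisfies the triangle inequality.

The kernel $k^j$ has feature map $\phi^{\otimes j}$, and $\|C_{k^j}\|$ is the norm of the covariance of that map. A covariance is dominated by the second moment about any point. Hence $\|C_{k^j}\|\le[\phi^{\otimes j}-\mu^{\otimes j}]^2$. Now telescope:
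$$\phi^{\otimes j}-\mu^{\otimes j}=\sum_{i=0}^{j-1}V_i,\qquad V_i=\mu^{\otimes i}\otimes(\phi-\mu)\otimes\phi^{\otimes(j-1-i)}.$$
We have $\langle V_i(y),V_i(y')\rangle=\|\mu\|^{2i}\,\bar k(y,y')\,k(y,y')^{j-1-i}$ and $|k|\le1$. Thus $[V_i]\le\beta^i\|C_k\|^{1/2}$, and
$$\|C_{k^j}\|\le\Big(\frac{1-\beta^j}{1-\beta}\Big)^2\|C_k\|.$$
Multiplying by $c_j$ and summing gives
$$\|C_{k_*}\|\le\frac{g(1)-2g(\beta)+g(\beta^2)}{(1-\beta)^2}\,\|C_k\|=\frac{\|C_k\|}{2\eta(\beta)}. \tag{11}$$
Both (10) and (11) hold for almost every $x$. Therefore $\mathcal E(C_{k_*})\ge\eta(\beta)\,\mathcal E(C_k)$, and Theorem 1 gives the lower bound.

**Step 3: Sharpness.** Let $k(y,y')=e^{-|y-y'|^2}$, and let $R$ and $s$ be independent of $x$. Fix $b\in(0,\beta)$, $u\in(0,1)$ and a small $\lambda>0$. The law $R$ has four groups of atoms and is uniform within each:

- The *bulk* has mass $1-\lambda-2\lambda^2$. It consists of $N$ orthogonal vectors of squared length $\log(1/b)$.
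- The origin has mass $\lambda$.
- Two groups $U_+,U_-$ have mass $\lambda^2$ each. Each is a regular simplex of $N$ points with pairwise kernel value $u$, at distance at least $N$ from all other groups.

Take $s=\mathbf 1_{U_+}-\mathbf 1_{U_-}$.

Let $N\to\infty$. Two independent draws then coincide away from the origin with vanishing probability. All the relevant double integrals converge to those on a four-point space with kernel matrix
$$\begin{pmatrix}b^2&b\\b&1\end{pmatrix}\oplus\begin{pmatrix}u&0\\0&u\end{pmatrix}.$$
The average kernel value is $b^2+O(\lambda)$, so Assumption 3 holds for small $\lambda$ and large $N$.

On this space, let $f$ be either $g$ or the identity. Centering the features of $f(k)$ at the bulk point gives
$$\|C_{f(k)}\|=\lambda\big(f(1)-2f(b)+f(b^2)\big)+O(\lambda^2),\qquad\langle s,C_{f(k)}s\rangle=2\lambda^4f(u).$$
Since $\vartheta\le1$, letting $\lambda\to0$ shows that the infimum of $e_\circ/e_{\rm mean}$ is at most $2\eta(b)g(u)/u$. Finally let $u\to0$ and $b\to\beta$. □

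## C Proof of Theorem 3 (Uniform Weights and Linear Slices)

Since $1/\sigma\ge2$, we always have $A_1\succeq2A_\circ$. Under Assumption 3, (10) then gives $A_1\succeq\pi^{-1/2}C_k$.

For the positive assertion, it therefore suffices to prove
$$\|A_1\|\le C\kappa,\qquad\kappa:=\|C_k\|,$$
for each $R=R_x$. In Steps 1–4 we assume $\beta^2<1/3$, and constants depend only on $\beta$.

**Step 1: Centering.** Replace $h$ by $h-\int h\,dR$. This leaves $A_1$ unchanged and makes the covariance $\bar k$. Put
$$r(y)^2=\bar k(y,y)=1+\|\mu\|^2-2\langle\phi(y),\mu\rangle,\qquad\bar r^2=\mathbb E_Rr^2=1-\|\mu\|^2.$$
Because $k\ge0$, we have $1-\beta\le r\le r_1:=\sqrt{1+\beta^2}$. Also $\operatorname{Var}_R(r^2)=4\operatorname{Var}_R\langle\phi,\mu\rangle\le4\kappa$. With $\rho(y,y')=\bar k(y,y')/(r(y)r(y'))$, it follows that
$$\mathbb E_R(r-\bar r)^2\le C\kappa,\qquad\iint\rho^2\,dR\,dR\le C\kappa^2. \tag{12}$$

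Since $\beta^2<1/3$, we can fix $r_0>0$ with
$$r_1^2/2<r_0^2<1-\beta^2.$$
The set $U=\{r\ge r_0\}$ has $R(U)\ge q:=(1-\beta^2-r_0^2)/r_1^2>0$.

Write $H(t)=R(h>t)=1-F$. The inequality $1/\sigma\le H^{-1/2}+F^{-1/2}$ and the symmetry $(h,t)\mapsto(-h,-t)$ give
$$A_1\preceq2\,\mathbb E_h\int H^{-1/2}\,\chi\otimes\chi\,dt. \tag{13}$$
We split this integral according to whether $H(t)$ is below
$$u(t)=\tfrac q2\,\bar\Phi\big(\max(t,0)/r_0\big).$$

**Step 2: Unusually light tails are rare.** For $t\ge0$, let $J=R(U\cap\{h/r>t/r_0\})$. Then $J\le H(t)$ and $\mathbb E_hJ\ge2u(t)$.

The squared Hermite coefficients of $\mathbf 1\{Z>t/r_0\}$ sum to $\bar\Phi(t/r_0)$. With $f=\mathbf 1_U/r$, formula (2) therefore gives
$$\operatorname{Var}_hJ\le\bar\Phi(t/r_0)\Big(\langle f,C_kf\rangle+\iint\rho^2\,dR\,dR\Big).$$
Both on and off $U$ we have $|f-1/\bar r|\le C|r-\bar r|$. Since $C_k$ annihilates constants, (12) gives
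$$\langle f,C_kf\rangle\le\kappa\,\mathbb E_R(f-1/\bar r)^2\le C\kappa^2.$$
By Chebyshev's inequality,
$$\Pr\nolimits_h\big(H(t)<u(t)\big)\le C\kappa^2/u(t)\qquad(t\ge0). \tag{14}$$

For $t<0$, this probability is at most its value at zero, and so at most $C\kappa^2$. By Markov's inequality it is also at most $\Pr_h(F>1/2)\le2\bar\Phi(|t|/r_1)$. Taking the geometric mean bounds it by $C\kappa\,\bar\Phi(|t|/r_1)^{1/2}$.

**Step 3: The part where $H<u$.** On this event, the integrand in (13) has trace $F\sqrt H\le\sqrt u$. Negative $t$ therefore contribute at most $C\kappa$ to the trace.

For $t>0$ we have $-u'/u\ge c$. By (14), positive $t$ contribute at most
$$C\int_0^\infty\min\Big(\sqrt{u(t)},\frac{\kappa^2}{\sqrt{u(t)}}\Big)dt\le C\int_0^\infty\min\Big(\sqrt z,\frac{\kappa^2}{\sqrt z}\Big)\frac{dz}z\le C\kappa .$$

**Step 4: The part where $H\ge u$.** This part is dominated by $2\int u(t)^{-1/2}B_t\,dt$, where $B_t=\mathbb E_h\,\chi\otimes\chi$. The kernel of $B_t$ is the double centering of
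$$\Pr\nolimits_h\big(h(y)>t,\ h(y')>t\big)=g_t(y)g_t(y')+c_t(y,y'),\qquad g_t=\bar\Phi(t/r).$$
By (2), $|c_t|\le|\rho|\,\bar\Phi(|t|/r_1)$. By the mean value theorem and (12), $\operatorname{Var}_Rg_t\le C\kappa t^2e^{-t^2/r_1^2}$. Double centering is a contraction in $L^2(R\otimes R)$, so
$$\|B_t\|\le\operatorname{Var}_Rg_t+\|c_t\|_{L^2(R\otimes R)}\le C\kappa\,e^{-t^2/(2r_1^2)}.$$
On the other hand, $u(t)^{-1/2}\le C(1+|t|)^{1/2}e^{t^2/(4r_0^2)}$. Since $2r_0^2>r_1^2$, the product has integral at most $C\kappa$. This proves the positive assertion.

**Step 5: Failure at $\beta^2=1/3$.** This case implies failure for all larger $\beta$. Use the Gaussian kernel, with $R$ independent of $x$, and put $\lambda=N^{-1/4}$.

Spread mass $1-\lambda$ uniformly over a regular simplex $y_1,\dots,y_N$ with pairwise kernel value $1/3$. Put mass $\lambda$ at a point $y_0$ with $k(y_0,y_i)=1/N$ for all $i\ge1$. The average kernel value is $1/3-2\lambda/3+o(\lambda)$, so Assumption 3 holds for large $N$. Centering features at the mean feature of the simplex gives
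$$\kappa\le N^{-1/2}+4\lambda\le5\lambda.$$

With independent standard normal variables $Z,Z_0,Z_1,\dots$, realize the process as
$$h(y_i)=\sqrt{1/3}\,Z+\sqrt{2/3}\,Z_i,\qquad h(y_0)=\sqrt3\,Z/N+\sqrt{1-3/N^2}\,Z_0,$$
and subtract the constant $\sqrt{1/3}\,Z$. Almost surely, $F\to\Phi(t/\sqrt{2/3})$, and $h(y_0)$ tends to an $N(0,4/3)$ variable.

Testing $A_1$ on the unit vector $\lambda^{-1/2}\mathbf 1_{\{y_0\}}$ gives
$$\frac{\|A_1\|}\lambda\ge\mathbb E_h\int\mathbf 1\{h(y_0)>t\}\,\frac{F^2}\sigma\,dt .$$
By Fatou's lemma, the lower limit of the right side is at least
$$c\int_1^\infty\frac{\bar\Phi(t/\sqrt{4/3})}{\bar\Phi(t/\sqrt{2/3})^{1/2}}\,dt\ \ge\ c\int_1^\infty t^{-1/2}dt=\infty .$$
Hence $\|A_1\|/\kappa\to\infty$.

The mean-zero functions supported on the simplex form an eigenspace of $C_k$, with dimension $N-1$ and eigenvalue $2(1-\lambda)/(3N)$. By (1), some unit vector $s$ in it has $\langle s,A_1s\rangle\le C_0/(N-1)$. Rescale it so that $|s|\le1$. Then $e_1/e_{\rm mean}\le C\kappa/\|A_1\|\to0$.

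**Step 6: The linear kernel.** Let $R$ put mass $1/2$ at the origin and mass $1/(4d)$ at each signed coordinate vector. The operator $C_k$ has $d$ nonzero eigenvalues, all equal to $1/(2d)$. Thus $\|C_k\|=1/(2\sqrt d)$. By (1), some unit eigenvector $s$ has
$$\langle s,A_ws\rangle\le C_0/d=2C_0\langle s,C_ks\rangle .$$

Let $f$ equal $1$ at the origin and $-1$ elsewhere. Two independent signed coordinate vectors have mean distance at most $\sqrt2$. For both weights, (9) therefore gives
$$\|A_w\|\ge\langle f,A_\circ f\rangle\ge\frac{2-\sqrt2}{4\sqrt{2\pi}}.$$
After rescaling $s$, Theorem 1 yields $e_w/e_{\rm mean}\le C/\sqrt d$. □

## D Proof of Theorem 4 (Higher-Order Alternatives)

**Step 1: The noise.** By (1), $\|A_w\|\le C_0$. The laws on $\mathcal Y$ with $\|\mu\|\le\beta$ form a weakly compact set. On this set, $\|C_k\|$ is continuous, and it is positive because $\operatorname{tr}C_k\ge1-\beta^2$. Hence $\|C_k\|\ge c$.

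Since $A_1\succeq A_\circ=\pi^{-1/2}C_{k_*}$, it remains to prove, for almost every $x$, that
$$\langle s_x,C_ks_x\rangle\le\frac{C^j}{j!}\,\langle s_x,C_{k_*}s_x\rangle. \tag{15}$$
For $j<d$, this follows from (10) after enlarging $C$. Assume $j\ge d$. The signed measure $\nu=s_xR_x$ annihilates all polynomials of degree less than $j$.

**Step 2: The quantile signal.** The spectral density $p_q$ of $k^q$ is that of $N(0,2\gamma qI)$. Put $q_0=\lceil1+|\xi|^2\rceil$ and keep the terms with $q_0\le q\le2q_0$. Using $c_q\asymp q^{-3/2}$, we obtain
$$\sum_qc_qp_q(\xi)\ge c\,(1+|\xi|^2)^{-(d+1)/2}\ge c\,(1+|\xi|^2)^{-d}.$$
Therefore $\langle s_x,C_{k_*}s_x\rangle\ge c\|\nu\|_{H^{-d}}^2$, where $H^{-d}$ is the Sobolev space on $\mathbb R^d$.

**Step 3: The mean signal.** Let $E_l(z)=e^z-\sum_{m<l}z^m/m!$. Then $E_l'=E_{l-1}$, and $|E_l(\mathrm it)|\le|t|^l/l!$ for real $t$.

Fix a smooth compactly supported $\psi$ that equals one on $\mathcal Y$, and put $f_\xi(y)=\psi(y)E_j(\mathrm i\xi\cdot y)$. Differentiating up to $d$ times gives $\|f_\xi\|_{H^d}\le C^j|\xi|^j/j!$. The vanishing moments give $\hat\nu(\xi)=\int f_\xi\,d\nu$. Consequently,
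$$\langle s_x,C_ks_x\rangle=\int|\hat\nu|^2p_1\,d\xi\le\|\nu\|_{H^{-d}}^2\,\frac{C^{j}}{(j!)^2}\int|\xi|^{2j}p_1\,d\xi\le\frac{C^j}{j!}\,\|\nu\|_{H^{-d}}^2 .$$
Together with Step 2, this proves (15). □
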